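\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\E}[1]{{\mathrm{E}\left[#1\right]}}
\newcommand{\PP}[1]{\mathrm{P}\left(#1\right)}
\newcommand{\Erl}{\mathrm{B}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{On the Blocking Probabilities of Erlang Loss Systems with Batch and Cluster Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erlang's formula gives the blocking probability of a loss system with solitary Poisson arrivals, whatever the service distribution. We study what replaces it when customers arrive together. The system has finitely many servers and no waiting room, batches may be partially admitted, and service durations are positive, i.i.d., and independent of the arrivals. We prove that the expected number of lost customers is convex in the size of each batch, for all arrival epochs and all service distributions. For Poisson epochs and i.i.d.\ batch sizes of finite mean, we find in closed form the infimum of the blocking probability over service distributions with a given mean. For fixed or geometric batch sizes we also find the maximum, which is attained by deterministic service. We then let batches spread out over time, as in a Hawkes process. For service of finite mean, Erlang's formula is a lower bound for every stationary associated input and every number of servers if and only if the service tail is one of Kingman's $p$-functions. This condition holds for decreasing failure rates, and it fails for deterministic and lognormal service. The convexity and the lower bounds come from one identity for the interaction of two servers.
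\end{abstract}

\section{Introduction}

Erlang's loss formula has been used to size service systems for more than a century. A pool of $c$ servers that is offered a Poisson load $a$ loses the fraction
$$
\Erl(c,a)=\frac{a^c/c!}{\sum_{z=0}^c a^z/z!}
$$
of its customers, and the service distribution enters only through its mean \cite{sev}. Batch arrivals destroy this insensitivity even when capacity is unlimited. Daw and Pender \cite{dp} view the infinite server batch queue as a family of sub-systems with simultaneous arrivals. They show that its steady state is a weighted sum of Poisson variables whose rates are set by the order statistics of the service distribution. They close by asking about finitely many servers, routing among the sub-systems, dependent service within a batch, and self-exciting arrivals. Since then, the Poisson sum has been extended to very general infinite server models \cite{dfp}, and finite server models have been analyzed in the limit of large batches \cite{dhp}.

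Much less is known about a given loss system with general service. There are product forms when the members of a batch share one duration, provided that batches are admitted whole \cite{kaufman,roberts} or are geometric in size \cite{cjm}. For independent durations one relies on approximations built from the infinite server queue \cite{whitt}. It has long been noticed that regular service can be harmful when arrivals are irregular \cite{wolff,dmw}. The closest structural results are those of Wolff and Wang \cite{ww} and of Papier, Wolff, and Thonemann \cite{pwt}, which concern convexity of the loss in the \emph{number of servers}. Convexity in the \emph{arrivals} is routine for exponential service but delicate otherwise. Ross \cite{ross} conjectured that a fluctuating Poisson rate increases the loss. There are positive results for one exponential server \cite{fr,cp}, but Heyman \cite{heyman} showed that the conjecture is false in general.

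In this paper we ask how good and how bad blocking can be under batch arrivals, and for which service distributions clustering is always harmful. To our knowledge neither question has been answered before. Our approach is again through sub-systems. We set two servers aside and let them see only the overflow of the others. Their interaction turns out to be a negatively weighted sum of products of single server quantities. For two customers in the same batch these products are squares, so they have a sign for every service distribution. For two customers at different times, the factors are exactly the expressions that appear in Kingman's characterization of regenerative phenomena \cite{kingman}.

\subsection{Main Contributions of Paper}

Throughout, there is no waiting room and batches may be partially admitted. Unless stated otherwise, service durations are positive, i.i.d., and independent of the arrivals. Steady-state results assume a finite mean duration and a finite arrival rate.

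\begin{enumerate}[i)]
\item For arbitrary epochs, the expected loss is convex in each batch size. Thus more variable independent batch sizes cannot reduce it, and neither can conditionally i.i.d.\ dependence within a batch (Theorem~\ref{convexThm}).
\item For Poisson epochs and i.i.d.\ batch sizes, we give the exact infimum of the blocking probability over all service distributions with a given mean (Theorem~\ref{bestThm}).
\item In the same setting, deterministic service is the worst case if the batch size is fixed or geometric, and we give the maximum explicitly. If batch sizes are at most $b$, it is the worst case up to $b-1$ additional servers (Theorem~\ref{worstThm}).
\item Erlang's formula is a lower bound for all stationary associated inputs and all numbers of servers exactly when the service tail is a $p$-function. Otherwise it already fails with one server and clusters of at most two customers (Theorem~\ref{clusterThm}).
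\end{enumerate}

\subsection{Organization of Paper}

Section~\ref{detSec} treats a given finite pattern of batches and proves the two-server identity. Section~\ref{randSec} applies it to Poisson epochs in steady state, and Section~\ref{clusterSec} applies it to batches whose members arrive at different times. Section~\ref{concSec} records what remains open.

\section{Batches of Deterministic Size}\label{detSec}

We begin with batches whose sizes and epochs are given. Subsection~\ref{transSub} sets up a recursion for the expected number of admissions. Subsection~\ref{identSub} computes the interaction of two servers, and Subsection~\ref{convSub} turns this into convexity.

\subsection{Transient Analysis of the Loss System}\label{transSub}

There are $c\geq1$ servers. Service durations are distributed as $S$, which has law $G$ on $(0,\infty)$ and tail $\bar G(x)=\PP{S>x}$. We write $g_t$ for the law of $t+S$. An \emph{arrival pattern} is a measure $\xi=\delta_{t_1}+\dots+\delta_{t_J}$ with $t_1\leq\dots\leq t_J$, and repeated times form a batch. Customers are considered one at a time. Each takes an idle server if there is one and is lost otherwise. Starting from an empty system, let $A(\xi)$ be the expected number admitted and let $L(\xi)=J-A(\xi)$ be the expected number lost.

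We describe the servers by their release times $r\in\mathbb{R}^c$, so that server $i$ is idle at time $t$ if $r_i\leq t$. Let $F_j(r)$ be the expected number admitted among customers $j,\dots,J$ when the release times are $r$, and write $F_\xi=F_1$. Then $F_{J+1}=0$ and
\begin{equation}\label{rec}
F_j(r)=
\begin{cases}
F_{j+1}(r) & \text{if every } r_i>t_j,\\
1+\E{F_{j+1}(r')} & \text{otherwise,}
\end{cases}
\end{equation}
where $r'$ is $r$ with one idle coordinate replaced by $t_j+S$. By backward induction, $F_j$ is symmetric and depends on $r_i$ only through the set $\{k\geq j: r_i\leq t_k\}$. In particular, we may give each customer to whichever idle server we like.

When a finite signed measure is written in place of a coordinate, that coordinate is integrated against it. With this convention $F_j$ is multilinear. The first lemma says that an earlier release is better and that it never pays to refuse a customer. Monotonicity of this kind is familiar from coupling arguments such as those in \cite{ww}, and we include a proof for completeness.

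\begin{lemma}\label{greedy}
For all $j$, all $r\in\mathbb{R}^{c-1}$, and all $x\leq y$,
$$
F_j(r,y)\leq F_j(r,x)\qquad\text{and}\qquad F_j(r,x)\leq 1+F_j(r,g_x).
$$
\begin{proof}
We use backward induction, the case $j=J+1$ being trivial. If a coordinate of $r$ is idle at $t_j$, we give customer $j$ to that server. Then $F_j(r,\cdot)=1+\E{F_{j+1}(r',\cdot)}$, and both inequalities are inherited.

Otherwise let $f=F_j(r,\cdot)$ and $h=F_{j+1}(r,\cdot)$. For $x>t_j$ we have $f(x)=h(x)$, and for $x\leq t_j$ we have
$$
f(x)=1+h(g_{t_j})\geq h(t_j)=h(x).
$$
Hence $f$ is non-increasing and $f\geq h$. Moreover $f(x)\leq1+h(g_x)$ for every $x$. This follows from the second inequality for $h$ when $x>t_j$, and from the first when $x\leq t_j$. Since $h\leq f$, the induction is complete.
\end{proof}
\end{lemma}

\subsection{An Identity from the Sub-System Perspective}\label{identSub}

For a finite signed measure $\sigma$ on $\mathbb{R}$, define
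$$
\sigma[t]=\sigma((-\infty,t]),\qquad \sigma K_t=\sigma|_{(t,\infty)}+\sigma[t]\,g_t .
$$
If $\sigma$ is the law of the release time of a lone server, then $\sigma[t]$ is the probability that it is idle at $t$, and $\sigma K_t$ is the law after a customer is offered to it at $t$. The map $K_t$ is linear and preserves total mass.

\begin{proposition}\label{identity}
Let $c\geq2$, let $\xi$ be an arrival pattern, and let $r\in\mathbb{R}^{c-2}$. Offer $\xi$ to a sub-system of $c-2$ servers with release times $r$, and let $v_1\leq\dots\leq v_M$ be the arrival times of the customers that it loses. There are weights $W_1,\dots,W_M\geq0$, determined by the evolution of this sub-system, such that
\begin{equation}\label{overlap}
F_\xi(r,\sigma,\tau)=-\E{\sum_{k=1}^M W_k\;(\sigma K_{v_1}\cdots K_{v_{k-1}})[v_k]\;(\tau K_{v_1}\cdots K_{v_{k-1}})[v_k]}
\end{equation}
for all finite signed measures $\sigma$ and $\tau$ of total mass zero. In particular, $F_\xi(r,\sigma,\sigma)\leq0$.
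\begin{proof}
We give the first $c-2$ servers priority, so that they evolve as the stated sub-system. If one of them is idle at $t_j$, then \eqref{rec} gives
\begin{equation}\label{stepA}
F_j(r,\sigma,\tau)=\E{F_{j+1}(r',\sigma,\tau)},
\end{equation}
because the constant $1$ integrates to zero.

Suppose instead that none of them is idle at $t=t_j$, and set
$$
w_j(r)=1+F_{j+1}(r,g_t,g_t)-F_{j+1}(r,g_t,\delta_t).
$$
Lemma~\ref{greedy} gives $w_j(r)\geq0$. We claim that for all $x$ and $y$,
$$
F_j(r,x,y)=\ind{x\leq t}+\ind{y\leq t}+F_{j+1}(r,\delta_xK_t,\delta_yK_t)-w_j(r)\ind{x\leq t}\ind{y\leq t}.
$$
If at most one of the last two servers is idle, this is \eqref{rec}. If both are idle, each side equals $1+F_{j+1}(r,g_t,\delta_t)$. We now integrate against $\sigma(\mathrm{d}x)\tau(\mathrm{d}y)$. The first two terms vanish, leaving
\begin{equation}\label{stepB}
F_j(r,\sigma,\tau)=F_{j+1}(r,\sigma K_t,\tau K_t)-w_j(r)\,\sigma[t]\,\tau[t].
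\end{equation}
The measures $\sigma K_t$ and $\tau K_t$ again have mass zero. Iterating \eqref{stepA} and \eqref{stepB} from $j=1$ to $j=J$ gives \eqref{overlap}, with $W_k$ the value of $w_j(r)$ at the $k^\text{th}$ overflow.
\end{proof}
\end{proposition}

\subsection{Convexity in the Batch Size}\label{convSub}

Fix a time $t$, a pattern $\xi$ on $[t,\infty)$, and a release vector with $I$ servers idle at $t$. For $0\leq k\leq I$ and a law $\nu$ on $(0,\infty)$, suppose that $k$ customers start service at $t$ with independent durations drawn from $\nu$. Let $\phi(k;\nu)$ be $k$ plus the expected number then admitted from $\xi$, whose durations still have law $G$. Put
$$
\phi(k)=\phi(k;G),\qquad \Delta_k=\phi(k)-\phi(k-1).
$$

\begin{lemma}\label{phiLemma}
We have $1\geq\Delta_1\geq\dots\geq\Delta_I\geq0$. Furthermore, if $\nu$ is a random law with $\E{\nu}=G$, then $\E{\phi(k;\nu)}\leq\phi(k)$.
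\begin{proof}
We may take each idle coordinate to be $t$. In the formulas below, dots stand for coordinates that are integrated against probability measures. With $\sigma=g_t-\delta_t$, multilinearity gives
$$
\Delta_k=1+F_\xi(\dots,\sigma),\qquad \Delta_{k+1}-\Delta_k=F_\xi(\dots,\sigma,\sigma).
$$
The first quantity lies in $[0,1]$ by Lemma~\ref{greedy}, and the second is non-positive by Proposition~\ref{identity}.

For $k\leq1$ the function $\phi(k;\cdot)$ is affine. For $k\geq2$, take two laws $\nu$ and $\nu'$, and now let $\sigma$ be the shift of $\nu'-\nu$ by $t$. For $x\in[0,1]$,
$$
\frac{\mathrm{d}^2}{\mathrm{d}x^2}\,\phi\big(k;\nu+x(\nu'-\nu)\big)=k(k-1)F_\xi(\dots,\sigma,\sigma)\leq0.
$$
Thus $\phi(k;\cdot)$ is concave. It depends on $\nu$ only through the masses of finitely many intervals, so Jensen's inequality applies.
\end{proof}
\end{lemma}

Taking $\nu=\delta_S$ shows that one duration shared by $k$ customers is no better than $k$ independent durations. We now have the first main result.

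\begin{theorem}\label{convexThm}
Let $c\geq1$ and let $G$ be any law on $(0,\infty)$.
\begin{enumerate}[i)]
\item For every pattern $\xi$ and time $t$, the map $b\mapsto L(\xi+b\delta_t)$ is convex on $\{0,1,2,\dots\}$, with increments in $[0,1]$.
\item Suppose that batches arrive at finitely many epochs with an arbitrary joint law, and that their sizes are independent of each other and of the epochs. The expected loss does not decrease if the sizes are made larger in the increasing convex order.
\item In the setting of ii), suppose that each batch independently draws a random law with mean $G$, and that its members have i.i.d.\ durations from that law. Then the expected loss is at least the expected loss under i.i.d.\ durations from $G$.
\end{enumerate}
\begin{proof}
Let the customers of $\xi$ with times at most $t$ go first, and define $\phi$ from the resulting random state and from $\xi|_{(t,\infty)}$. Then
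$$
A(\xi+b\delta_t)=A(\xi|_{(-\infty,t]})+\E{\phi(b\wedge I)}.
$$
The increments of $b\mapsto\phi(b\wedge I)$ are $\Delta_1,\dots,\Delta_I,0,0,\dots$, so i) follows from Lemma~\ref{phiLemma}. For ii), condition on the epochs and replace the sizes one at a time. For iii), condition on the epochs and sizes, and introduce the dependence one batch at a time, from first to last. At each step all later durations are still i.i.d.\ from $G$, so the second part of Lemma~\ref{phiLemma} applies.
\end{proof}
\end{theorem}

\section{Random Batch Sizes}\label{randSec}

We now move to steady state. Subsection~\ref{compSub} uses Lemma~\ref{phiLemma} to compare the batch system with insensitive systems. Subsections~\ref{bestSub} and~\ref{worstSub} then treat the best and the worst service distributions.

From here on, $m=\E{S}$ is finite. For a stationary point process $\xi$ with customer rate $\Lambda\in(0,\infty)$, define the throughput and the blocking probability by
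$$
\theta=\lim_{T\to\infty}\frac1T\E{A(\xi|_{(0,T]})},\qquad \beta=1-\frac{\theta}{\Lambda}.
$$
The limit exists because the expectation is at most $\Lambda T$ and, by the first inequality of Lemma~\ref{greedy}, is subadditive in $T$.

In this section the epochs form a Poisson process of rate $\lambda$. The batch sizes are i.i.d.\ copies of a variable $N\geq1$ with finite mean, independent of the epochs. We write $p_j=\PP{N=j}$, $\rho=\lambda m$, and $a=\rho\E{N}$. The blocking probability of this $M^N/G/c/c$ queue is denoted $\beta_G(c)$, or $\beta_D(c)$ when $S\equiv m$. The system regenerates when it empties, and by Little's law $m\theta$ is the long-run mean number of busy servers.

\subsection{Comparison with Insensitive Systems}\label{compSub}

An \emph{auxiliary system} has $c$ servers and starts empty. When $I$ servers are idle, it admits a group of $k$ customers at rate $\gamma_k$ for $1\leq k\leq I$. The rates are bounded measurable functions of the time and the release vector. Each group draws either $k$ independent durations from $G$ or one shared duration from $G$. Let $\hat A_T$ be the number of customers admitted by time $T$.

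\begin{lemma}\label{compare}
Let $\xi$ be the batch Poisson input and let $T>0$.
\begin{enumerate}[i)]
\item If $\gamma_1=\lambda\E{N\wedge I}$ and $\gamma_k=0$ for $k\geq2$, then $\E{A(\xi|_{(0,T]})}\leq\mathrm{E}[\hat A_T]$.
\item If $\sum_{k=j}^I\gamma_k\leq\lambda\PP{N\geq j}$ for $1\leq j\leq I$, then $\E{A(\xi|_{(0,T]})}\geq\mathrm{E}[\hat A_T]$.
\end{enumerate}
\begin{proof}
Let $V_t(r)=\mathrm{E}[F_{\xi|_{(t,T]}}(r)]$. Let $\phi_{t,r}$ be the function $\phi$ at time $t$ and state $r$, averaged over $\xi|_{(t,T]}$, and let $\Delta_j$ be its increments. The conclusions of Lemma~\ref{phiLemma} survive this averaging, and $\phi_{t,r}(0)=V_t(r)$. Conditioning on the first epoch after $t$ gives
$$
V_t(r)=\int_t^T\lambda e^{-\lambda(s-t)}\E{\phi_{s,r}(N\wedge I_s)}\mathrm{d}s,
$$
where $I_s$ counts the coordinates of $r$ that are at most $s$. Hence $V_t(r)$ is Lipschitz in $t$, uniformly in $r$, and for almost every $t$,
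$$
\frac{\partial}{\partial t}V_t(r)=-\lambda\sum_{j=1}^{I_t}\PP{N\geq j}\Delta_j .
$$
The release vector $\hat r_t$ of the auxiliary system is a pure jump process with bounded rates, so Dynkin's formula applies to $\hat A_t+V_t(\hat r_t)$. If groups have independent durations, the drift of this process is
\begin{equation}\label{drift}
\sum_{j=1}^I\Big(\sum_{k=j}^I\gamma_k-\lambda\PP{N\geq j}\Big)\Delta_j .
\end{equation}
If durations are shared, the drift is at most \eqref{drift} by Lemma~\ref{phiLemma}. In case i) the drift equals $\lambda\sum_{j=1}^I\PP{N\geq j}(\Delta_1-\Delta_j)\geq0$. In case ii) it is non-positive because $\Delta_j\geq0$. The process starts at $\E{A(\xi|_{(0,T]})}$ and ends at $\hat A_T$, which gives both claims.
\end{proof}
\end{lemma}

We evaluate the auxiliary systems with the following case of the classical insensitivity theorem, as given by Zachary \cite[Theorem 2 and Example 2]{zachary}. Let $\psi$ be positive on $\{0,\dots,c\}$ and zero above $c$. Suppose that when $z$ servers are busy, groups of size $k$ are admitted at rate $\lambda_k\psi(z+k)/\psi(z)$, each with one shared duration from $G$. Then the numbers $n_k$ of groups of each size have the stationary law
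\begin{equation}\label{product}
\pi(n_1,\dots,n_c)\propto\psi\Big(\sum_{k}kn_k\Big)\prod_{k=1}^c\frac{(\lambda_km)^{n_k}}{n_k!}.
\end{equation}
This is also the long-run law from an empty start. Indeed, the number of groups is dominated by an $M/G/\infty$ queue, so the system regenerates with a finite mean cycle length.

\subsection{The Best Service Distributions}\label{bestSub}

\begin{theorem}\label{bestThm}
Fix $c$, $\lambda$, $m$, and the law of $N$, and define a distribution on $\{0,\dots,c\}$ by
$$
\pi_*(z)\propto\frac{\rho^z}{z!}\prod_{i=0}^{z-1}\E{N\wedge(c-i)} .
$$
Then, over all laws $G$ on $(0,\infty)$ with mean $m$,
\begin{equation}\label{best}
\inf_G\beta_G(c)=1-\frac1a\sum_{z=0}^cz\,\pi_*(z).
\end{equation}
This value is strictly larger than $\Erl(c,a)$ unless $N\equiv1$, in which case the two are equal.
\begin{proof}
The auxiliary system in Lemma~\ref{compare} i) has the form \eqref{product} with $\lambda_1=\lambda$, with $\lambda_k=0$ for $k\geq2$, and with $\psi(z)=\prod_{i<z}\E{N\wedge(c-i)}$ for $z\leq c$. Its occupancy law is $\pi_*$. Thus $m\theta\leq\sum_zz\pi_*(z)$ for every $G$, which is one direction of \eqref{best}.

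For the other direction, let $\epsilon>0$ be small and put $m_\epsilon=m-\epsilon(1-\epsilon)$. With probability $\epsilon$ let a duration be \emph{long}, meaning exponential with mean $m_\epsilon/\epsilon$. Otherwise let it be \emph{short}, meaning exponential with mean $\epsilon$. This law has mean $m$. The numbers $X$ and $X'$ of long and short customers form a finite Markov chain, which we take in steady state. Little's law gives $\PP{X'>0}\leq\E{X'}\leq\lambda c\epsilon$. An admitted group of size $k\leq c$ contains exactly one long customer with probability $k\epsilon+O(\epsilon^2)$, and more than one with probability $O(\epsilon^2)$. For $z<c$, balancing the flows between $\{X\leq z\}$ and $\{X>z\}$ therefore gives
$$
\frac{\epsilon(z+1)}{m_\epsilon}\PP{X=z+1}=\epsilon\lambda\E{N\wedge(c-z)}\PP{X=z}+O(\epsilon^2).
$$
Dividing by $\epsilon$ shows that the law of $X$ tends to $\pi_*$ as $\epsilon\to0$. Hence $m\theta=\E{X+X'}$ tends to $\sum_zz\pi_*(z)$.

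Finally, the Poisson($a$) law conditioned on $\{0,\dots,c\}$ has mean $a(1-\Erl(c,a))$. The density of $\pi_*$ with respect to it is proportional to $\prod_{i<z}\big(\E{N\wedge(c-i)}/\E{N}\big)$. This is non-increasing in $z$, and it is constant only if $N\equiv1$, since the last factor is $1/\E{N}$. The final claim follows.
\end{proof}
\end{theorem}

\subsection{The Worst Service Distribution}\label{worstSub}

Let $Y=\sum_{j\geq1}jY_j$, where $Y_j\sim\mathrm{Pois}(\rho p_j)$ are independent. This is the Poisson sum of \cite{dp} for the infinite server queue with deterministic service.

\begin{theorem}\label{worstThm}
Fix $\lambda$, $m$, and the law of $N$, and let $G$ range over the laws on $(0,\infty)$ with mean $m$.
\begin{enumerate}[i)]
\item If $N\equiv n$ and $c=qn+d$ with integers $q\geq0$ and $0\leq d<n$, then
$$
\max_G\beta_G(c)=\beta_D(c)=\frac{n-d}{n}\,\Erl(q,\rho)+\frac dn\,\Erl(q+1,\rho).
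$$
\item If $p_j=(1-\alpha)\alpha^{j-1}$ with $0\leq\alpha<1$, then for $\psi(z)=\ind{z<c}+\ind{z=c}/(1-\alpha)$,
$$
\max_G\beta_G(c)=\beta_D(c)=1-\frac{\E{Y\psi(Y)}}{a\,\E{\psi(Y)}}.
$$
\item For every batch size law, $\sup_G\beta_G(c)\leq1-\E{Y\mid Y\leq c}/a$. If $N\leq b$ for an integer $b$, then also
$$
\sup_G\beta_G(c+b-1)\leq\beta_D(c).
$$
\end{enumerate}
\begin{proof}
For i), split the servers into $n$ sub-systems, of which $d$ have $q+1$ servers and the rest have $q$. Offer the $i^\text{th}$ member of each batch only to the $i^\text{th}$ sub-system. This is an auxiliary system satisfying Lemma~\ref{compare} ii). Each sub-system on its own is an Erlang loss system with load $\rho$, so the displayed value bounds $\beta_G(c)$ from above.

Now let $S\equiv m$, and let each sub-system use its lowest numbered idle server. Call the $k^\text{th}$ servers of all the sub-systems row $k$. By induction over the epochs, the servers of a row are always idle or busy together, and a batch takes the first idle row. If this is one of the first $q$ rows, nobody is lost. Otherwise every idle server is used. The split system thus never loses a customer while a server is idle, so it is the $M^n/D/c/c$ queue and the bound is attained.

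For ii), use \eqref{product} with $\lambda_k=\lambda p_k$ and the stated $\psi$. The rates are $\gamma_k=\lambda p_k$ for $k<I$ and $\gamma_I=\lambda p_I/(1-\alpha)=\lambda\PP{N\geq I}$, so Lemma~\ref{compare} ii) applies. The occupancy law is proportional to $\psi(z)\PP{Y=z}$, which gives the upper bound. When $S\equiv m$, shared and independent durations are the same thing. The auxiliary system is then the $M^N/D/c/c$ queue.

For iii), use \eqref{product} with $\lambda_k=\lambda p_k$ and $\psi(z)=\ind{z\leq c}$. This system admits a batch only if all of it fits, and its occupancy is distributed as $Y$ given $Y\leq c$. Lemma~\ref{compare} ii) gives the first bound.

This bound does not depend on $G$. For the second claim it therefore suffices to take $S\equiv m$ and compare two systems on the same input. Let $C(t)$ count admissions by time $t$ in the $M^N/D/c/c$ queue, and let $C'(t)$ count them in the whole-batch system with $c+b-1$ servers. Both vanish for $t\leq0$. We show by induction over the epochs that $C'\geq C$. If the whole-batch system admits the batch at $t$, the inequality is preserved. If it refuses the batch, then at least $c$ of its servers are busy, and so
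$$
C'(t)\geq C'(t-m)+c\geq C(t-m)+c\geq C(t). \qedhere
$$
\end{proof}
\end{theorem}

The expressions in ii) and iii) are known as exact formulas for systems with shared durations \cite{cjm,kaufman,roberts}, and the comparison in i) is a resource sharing inequality in the spirit of \cite{sw}. What Proposition~\ref{identity} adds to ii) and iii) is that those formulas bound the system with independent durations.

\begin{remark}
For exponential service, the equations that balance the flow across each level up to $c$ are the same as with infinitely many servers. For $N\equiv n$ the occupancy is thus the harmonic Hermite distribution of \cite{dp} conditioned on $\{0,\dots,c\}$. As an example, take $n=2$, $c=4$, and $\rho=1$. Erlang's formula gives $2/21\approx0.095$. The true blocking probability has infimum $0.15$, equals $9/49\approx0.184$ for exponential service, and has maximum $0.2$.
\end{remark}

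Under the batch scaling of \cite{dp}, the two extremes remain apart.

\begin{corollary}
Let $N\equiv n$ and $c=qn$, with $\rho$ and the integer $q\geq1$ fixed. Then $\max_G\beta_G(c)=\Erl(q,\rho)$ for every $n$, whereas
$$
\lim_{n\to\infty}\,\inf_G\beta_G(c)=\Big(1-\frac{q}{1+\rho}\Big)^+ .
$$
\begin{proof}
The first claim is Theorem~\ref{worstThm} i). For the second, $\pi_*(z+1)/\pi_*(z)=\rho\min(n,c-z)/(z+1)$. The function $\rho\min(1,q-x)/x$ is strictly decreasing on $(0,q]$ and equals $1$ at $x_*=\min(\rho,q\rho/(1+\rho))$. For $\epsilon>0$ and large $n$, the ratios are therefore uniformly greater than $1$ for $z\leq n(x_*-\epsilon)$ and uniformly less than $1$ for $z\geq n(x_*+\epsilon)$. So the mass of $\{|z/n-x_*|>2\epsilon\}$ vanishes, and \eqref{best} tends to $1-x_*/\rho$.
\end{proof}
\end{corollary}

\section{Batches That Are Spread Over Time}\label{clusterSec}

By Theorem~\ref{bestThm}, Erlang's formula is always optimistic for simultaneous batches at Poisson epochs. We now ask whether this persists when the members of a batch arrive at different times. Subsection~\ref{kingSub} identifies the factors in \eqref{overlap}, and Subsection~\ref{charSub} gives the answer.

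\subsection{A Single Server and Kingman's Inequalities}\label{kingSub}

For $s_0\leq s_1\leq\cdots$, define $f_k=f(s_0,\dots,s_k)$ recursively by
\begin{equation}\label{fdef}
\bar G(s_l-s_0)=\sum_{k=1}^lf_k\,\bar G(s_l-s_k),\qquad l\geq1.
\end{equation}
Since $\bar G(0)=1$, the solution is
\begin{equation}\label{alt}
f_l=\sum_{j=1}^{l}\ \sum_{0=k_0<k_1<\dots<k_j=l}(-1)^{j-1}\prod_{i=1}^j\bar G(s_{k_i}-s_{k_{i-1}}).
\end{equation}

A function $p$ on $(0,\infty)$ is a \emph{$p$-function} if there is a $\{0,1\}$-valued process $Z$ such that
$$
\PP{Z(s_1)=\dots=Z(s_l)=1}=\prod_{k=1}^lp(s_k-s_{k-1})\quad\text{whenever } 0=s_0<s_1<\dots<s_l .
$$
The basic example is the probability that a Markov chain is in its starting state at time $s$. Kingman's criterion \cite[Chapter 2]{kingman} says that $\bar G$ is a $p$-function if and only if $f_l\geq0$ and $f_1+\dots+f_l\leq1$ for all such sequences.

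\begin{lemma}\label{fLemma}
For every $G$ and all $s_0\leq\dots\leq s_l$,
\begin{equation}\label{fK}
f(s_0,\dots,s_l)=\big((\delta_{s_0}-g_{s_0})K_{s_1}\cdots K_{s_{l-1}}\big)[s_l].
\end{equation}
The tail $\bar G$ is a $p$-function if and only if all of these numbers are non-negative. This is the case if $\bar G$ is positive and log-convex.
\begin{proof}
For $t\geq s$ we have $(\delta_s-g_s)[t]=\bar G(t-s)$ and $(\sigma K_s)[t]=\sigma[t]-\sigma[s]\bar G(t-s)$. So the right side of \eqref{fK} satisfies \eqref{fdef}.

For one server and the pattern $\xi=\delta_{s_1}+\dots+\delta_{s_l}$, it follows that $f_1+\dots+f_l=F_\xi(\delta_{s_0})-F_\xi(g_{s_0})$. This is at most $1$ by Lemma~\ref{greedy}, so the second half of Kingman's criterion is automatic. Ties add no further condition. If $s_1=s_0$, then $f_1=1$ and all later terms vanish. If $s_{k+1}=s_k$ with $k\geq1$, then $f_{k+1}=0$ and deleting $s_{k+1}$ changes no other term.

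The last claim is Kaluza's classical argument \cite{kaluza}. We have $f_1\geq0$, so suppose that $f_1,\dots,f_l\geq0$ and let $\kappa=\bar G(s_{l+1}-s_0)/\bar G(s_l-s_0)$. Log-convexity gives $\bar G(s_{l+1}-s_k)\leq\kappa\bar G(s_l-s_k)$ for $1\leq k\leq l$. Then \eqref{fdef} yields $f_{l+1}\geq\bar G(s_{l+1}-s_0)-\kappa\bar G(s_l-s_0)=0$.
\end{proof}
\end{lemma}

The inequality $f(0,x,x+y)\geq0$ reads
\begin{equation}\label{nwu}
\bar G(x+y)\geq\bar G(x)\bar G(y).
\end{equation}
If \eqref{nwu} holds for all $x,y>0$, then $G$ is continuous, because $\bar G(x)-\bar G(x+y)\leq1-\bar G(y)$ and the right side vanishes as $y\downarrow0$.

\subsection{When Erlang's Formula Is a Lower Bound}\label{charSub}

A point process is \emph{associated} if any two bounded non-decreasing functions of its counts in finitely many disjoint bounded intervals have non-negative covariance. Poisson cluster processes are associated \cite{bw}. They include batch Poisson processes and stationary linear Hawkes processes \cite{ho}. By a \emph{pair input} we mean a Poisson process of solitary customers together with pairs arriving at times $x$ and $x+u$, where $u>0$ is fixed and $x$ runs over an independent Poisson process. Both Poisson rates are constant.

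\begin{theorem}\label{clusterThm}
Let $G$ be a law on $(0,\infty)$ with finite mean $m$. The following are equivalent.
\begin{enumerate}[a)]
\item The tail $\bar G$ is a $p$-function.
\item For every $c$, every pattern $\xi$, and all times $s\leq t$,
$$
L(\xi+\delta_s+\delta_t)-L(\xi+\delta_s)-L(\xi+\delta_t)+L(\xi)\geq0 .
$$
\item For every $c$ and every stationary associated input with rate $\Lambda\in(0,\infty)$, we have $\beta\geq\Erl(c,\Lambda m)$.
\item For $c=1$ and every pair input, with total customer rate $\Lambda$, we have $\beta\geq\Erl(1,\Lambda m)$.
\end{enumerate}
\begin{proof}
\emph{a) implies b).} Let $\xi'=\xi|_{(s,t]}$ and $\xi''=\xi|_{(t,\infty)}$. Condition on the state after the customers of $\xi$ with times at most $s$. If no server is idle at $s$, the extra customer at $s$ is lost and the second difference is zero. Otherwise we may write the state as $(r,s)$ with $r\in\mathbb{R}^{c-1}$. With $\sigma=\delta_s-g_s$, the second difference of $L$ is then
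$$
F_{\xi'+\delta_t+\xi''}(r,\sigma)-F_{\xi'+\xi''}(r,\sigma).
$$
Give the first $c-1$ servers priority on $\xi'$. Let $r'$ be their final state, let $u_1\leq\dots\leq u_h$ be their overflow times, and put $\sigma'=\sigma K_{u_1}\cdots K_{u_h}$. The last display is the expectation of
\begin{equation}\label{second}
F_{\delta_t+\xi''}(r',\sigma')-F_{\xi''}(r',\sigma').
\end{equation}
If no coordinate of $r'$ is idle at $t$, then \eqref{second} equals
$$
\sigma'[t]\,\big(1+F_{\xi''}(r',g_t)-F_{\xi''}(r',\delta_t)\big),
$$
which is non-negative by Lemmas~\ref{fLemma} and~\ref{greedy}. Otherwise we may write $r'=(r'',t)$. Since $\sigma'$ has mass zero, \eqref{second} then equals $-F_{\xi''}(r'',\delta_t-g_t,\sigma')$. By \eqref{overlap} and \eqref{fK}, this is
$$
\E{\sum_{k=1}^MW_k\,f(t,v_1,\dots,v_k)\,f(s,u_1,\dots,u_h,v_1,\dots,v_k)}\geq0 .
$$

\emph{b) implies c).} Taking $c=1$, $\xi=\delta_x$, $s=0$, and $t=x+y$ in b) gives \eqref{nwu}, so $G$ is continuous. If a duration $S_i$ is attached to each customer, the admissions are determined by the events $\{t_i+S_i\leq t_j\}$ for $i<j$. It follows that $L(\delta_{t_1}+\dots+\delta_{t_J})$ is continuous on $\{t_1\leq\dots\leq t_J\}$.

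We now use the standard replacement argument for associated variables, as in \cite{cv}. Cut $(0,T]$ into $H>\Lambda T$ equal cells with counts $X_1,\dots,X_H$, and let
$$
\ell(x_1,\dots,x_H)=L\Big(\sum_{i=1}^Hx_i\delta_{iT/H}\Big).
$$
Let $D_i$ be the change in $\ell$ when $x_i$ goes from $0$ to $1$. It lies in $[0,1]$, and by b) it is non-decreasing in the other coordinates. Theorem~\ref{convexThm} gives $\ell\geq\ell|_{x_i=0}+x_iD_i$, with equality for $x_i\in\{0,1\}$.

Let $\eta_1,\dots,\eta_H$ be i.i.d.\ Bernoulli variables with mean $\Lambda T/H$, independent of the input. Evaluate $D_i$ at $(\eta_1,\dots,\eta_{i-1},X_{i+1},\dots,X_H)$. Association, applied to truncations of $X_i$, gives $\E{X_iD_i}\geq\E{X_i}\E{D_i}=\E{\eta_iD_i}$. Therefore
$$
\E{\ell(\eta_1,\dots,\eta_{i-1},X_i,\dots,X_H)}\geq\E{\ell(\eta_1,\dots,\eta_i,X_{i+1},\dots,X_H)},
$$
and so $\E{\ell(X)}\geq\E{\ell(\eta)}$.

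Let $X^\Pi$ be the cell counts of a Poisson process $\Pi$ of rate $\Lambda$. A Bernoulli and a Poisson variable with the same mean $\mu$ can be coupled with mean distance $2(e^{-\mu}-1+\mu)\leq\mu^2$. The increments of $\ell$ lie in $[0,1]$, so
$$
\E{\ell(X)}\geq\E{\ell(X^\Pi)}-(\Lambda T)^2/H .
$$
As $H\to\infty$, continuity and dominated convergence give $\E{L(\xi|_{(0,T]})}\geq\E{L(\Pi|_{(0,T]})}$. Dividing by $\Lambda T$ and letting $T\to\infty$ proves c).

\emph{c) implies d).} A pair input is a stationary Poisson cluster process, so it is associated.

\emph{d) implies a).} We proceed in three steps.

\emph{Step 1: a single server response is non-negative.} Fix $\lambda,u>0$. Consider pair inputs on $\mathbb{R}$ with solitary rate $\lambda$ and pair rate $\epsilon\in[0,1]$. We couple them by thinning the pairs, with a duration attached to every customer. At $\epsilon=1$, cover each solitary customer by the interval $[x,x+S]$ and each pair by $[x,x+u+S+S']$, where $S$ and $S'$ are its durations. These are the service intervals of an $M/G/\infty$ queue with finite mean service. Almost surely, then, there are uncovered times arbitrarily far in both directions.

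Starting the server idle at an uncovered time defines a stationary system for all $\epsilon$ at once. The system started empty at $0$ agrees with it after any positive uncovered time. The arrival counts on $(0,T]$ divided by $T$ are uniformly integrable for $T\geq1$, so the stationary admission rate is $\theta$.

Let $q_\epsilon$ be the stationary probability that the server is idle. Let $q_\epsilon-d_\epsilon$ be the probability that it is idle at time $u$ when one extra customer is offered at time $0$. By Mecke's formula for Poisson processes, solitary customers and first members of pairs are admitted with probability $q_\epsilon$, and second members with probability $q_\epsilon-d_\epsilon$. With $\Lambda=\lambda+2\epsilon$, this gives $\theta=\Lambda q_\epsilon-\epsilon d_\epsilon$. Little's law gives $1-q_\epsilon=m\theta$, so
$$
\theta=\frac{\Lambda-\epsilon d_\epsilon}{1+\Lambda m}.
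$$
Statement d) says that $\theta\leq\Lambda/(1+\Lambda m)$, and hence $d_\epsilon\geq0$ for $\epsilon>0$. Fix an uncovered time before $0$. Almost surely no pair starts between that time and $u$ once $\epsilon$ is small, so $d_\epsilon\to d_0$ and $d_0\geq0$.

The extra customer matters only if the server is idle at $0$. By \eqref{fK}, we have $d_0=q_0R_\lambda(u)$, where $q_0=1/(1+\lambda m)$ and
$$
R_\lambda(u)=\E{f(0,x_1,\dots,x_k,u)}
$$
for $x_1<\dots<x_k$ the points of a rate $\lambda$ Poisson process in $(0,u)$. We conclude that $R_\lambda(u)\geq0$ for all $\lambda,u>0$.

\emph{Step 2: every multiple of $\bar G$ is a renewal density.} By \eqref{fK} we have $|f|\leq1$. Taking expectations in \eqref{fdef} and using Mecke's formula again gives
$$
\bar G(u)=R_\lambda(u)+\lambda\int_0^uR_\lambda(x)\bar G(u-x)\,\mathrm{d}x .
$$
Integrating over $u$ shows that the non-negative function $\lambda R_\lambda$ has total mass $\lambda m/(1+\lambda m)<1$. It is thus the inter-renewal density of a terminating renewal process $\mathcal{N}_\lambda$ started at $0$. The display is the renewal equation, so the renewal density of $\mathcal{N}_\lambda$ is $\lambda\bar G$. By the renewal property, the increasing $k$-tuples of renewal times have intensity
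\begin{equation}\label{tuples}
\lambda^k\prod_{i=1}^k\bar G(x_i-x_{i-1}),\qquad 0=x_0<x_1<\dots<x_k .
\end{equation}

\emph{Step 3: the limit $\lambda\to\infty$.} Fix $0=s_0<s_1<\dots<s_l$ such that every difference $s_j-s_i$ with $i<j$ is a continuity point of $\bar G$. For large $\lambda$ the windows $(s_k,s_k+\lambda^{-1/2}]$, $1\leq k\leq l$, are disjoint. Let $U_k$ be the number of renewals in the $k^\text{th}$ window, and put $Z_k=U_k/\sqrt\lambda$. For $0=k_0<k_1<\dots<k_j\leq l$ and exponents $e_i\in\{1,2\}$, we claim that
$$
\lim_{\lambda\to\infty}\E{\prod_{i=1}^jZ_{k_i}^{e_i}}=\prod_{i=1}^j\bar G(s_{k_i}-s_{k_{i-1}}).
$$
To see this, write $Z_k^2=U_k(U_k-1)/\lambda+Z_k/\sqrt\lambda$ and integrate \eqref{tuples} over the windows. Terms that contain $Z_k/\sqrt\lambda$ vanish in the limit. In the remaining term, a gap inside one window contributes a factor tending to $\bar G(0+)=1$. The gap leading into window $k_i$ contributes a factor tending to $\bar G(s_{k_i}-s_{k_{i-1}})$.

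The limit does not depend on the exponents. Expanding $(1-Z_k)^2=1-2Z_k+Z_k^2$ and comparing with \eqref{alt}, we find
$$
f(s_0,\dots,s_l)=\lim_{\lambda\to\infty}\E{Z_l\prod_{k=1}^{l-1}(1-Z_k)^2}\geq0 .
$$
With $l=2$, this gives \eqref{nwu} whenever $x$, $y$, and $x+y$ are continuity points. Right continuity extends it to all $x,y>0$. So $G$ is continuous, and the restriction on the $s_k$ is void. Lemma~\ref{fLemma} now gives a).
\end{proof}
\end{theorem}

The link between renewal densities and $p$-functions in Steps 2 and 3 goes back to Kingman's work on renewal Cox processes \cite{kingman64}.

\begin{remark}
By Lemma~\ref{fLemma}, the equivalent statements hold for finite mean service with a decreasing failure rate. This covers hyperexponential and Lomax laws, and gamma and Weibull laws with shape at most one. For these laws, a stationary linear Hawkes input is blocked at least as often as a Poisson input of the same rate, with any number of servers.

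The statements fail whenever $\PP{S\leq x}=o(x)$ as $x\downarrow0$, since \eqref{nwu} would give $\bar G(x)\geq\bar G(x/k)^k\to1$ for every $x$. This covers deterministic and lognormal laws, and Erlang laws with at least two phases. For each of them, some pair input is blocked strictly less often at a single server than Erlang's formula predicts.
\end{remark}

\section{Conclusion and Final Remarks}\label{concSec}

We have seen that the loss system treats two forms of clustering differently. Two customers who arrive together interact through a sum of squares, so batching at Poisson epochs raises blocking for every service distribution. For fixed and geometric batch sizes, this yields explicit best possible bounds on both sides that use only the mean duration. Two customers who arrive apart interact through Kingman's quantities, and clustering is then guaranteed not to help exactly when the service tail is a $p$-function.

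Three questions remain. First, we have not proved that deterministic service is exactly the worst case for an arbitrary batch size law. It is so for $c\leq2$, because the throughput depends only on the law of $N\wedge c$, and that law can then be matched by a fixed or geometric size. Second, the necessity in Theorem~\ref{clusterThm} uses one server. We do not know whether the lower bound for a single fixed $c\geq2$ already forces $\bar G$ to be a $p$-function. Third, our proofs use the fact that a group of servers with priority is unaffected by the remaining servers. This fails when there is a finite waiting room, and it would be interesting to know whether Theorem~\ref{convexThm} still holds there.

\end{document}
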